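# A One-Inequality Proof That Effective Learning Rates Equalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali Mehmeti-Göpel and Wand (2024) proved that, in their model of normalized networks, the ratio of the effective learning rates (ELRs) of any two layers tends to 1 under every constant learning rate. Their proof and its shorter textbook variant first determine the asymptotic growth of each layer and then divide. We show that no information about growth is needed. From the second step on, the squared gap between two rescaled weight norms drops by at least $(R-1)^2/R$ per step, where $R$ is the current ELR ratio. A square cannot become negative, so $R\to1$. The proof keeps the full generality of the theorem and uses no auxiliary result. The same calculation yields the learning rate at which a ratio flips and bounds the ELR spread accumulated during training.

## 1 Introduction

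Normalization layers such as BatchNorm (Ioffe & Szegedy, 2015) make a network insensitive to the scale of the weights that precede them. How fast such a layer learns then depends on its *effective learning rate*, the gradient norm divided by the weight norm. In a deep network, these rates can start out orders of magnitude apart. However, a layer with a high rate also inflates its weights quickly, which slows it down.

The main theorem of Ali Mehmeti-Göpel and Wand (2024) says that, in their model, this feedback eventually removes any imbalance, however large the constant learning rate. Our objective is to prove that theorem with as little as possible.

## 2 Related Work and Contributions

Salimans and Kingma (2016) observed that the growth of normalized weights stabilizes their gradients, and Arora et al. (2019) analyzed this effect as *auto rate-tuning*. You et al. (2017) reported large differences between layer-wise rates and corrected them in the optimizer. Ali Mehmeti-Göpel and Wand (2024) model how the differences evolve without such a correction. Their convergence proof, which they attribute to a third party, reduces each layer to the recurrence $x_{i+1}=x_i+1/x_i$. It then establishes $x_i\sim\sqrt{2i}$ by squaring, unrolling and bounding a harmonic sum.

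This recurrence is classical. The shortest derivation of $x_i\sim\sqrt{2i}$ that we know is a folklore application of Cesàro's theorem, which we take as our baseline in Section 4. Finch (2024) records a much finer expansion, citing work of Popa. Etingof (2025) explains how to treat related recurrences by trapping an orbit between time-shifted comparison orbits.

All of these arguments follow an individual orbit to find its long-term behavior. We instead track only the distance between two orbits. Three of our ingredients are borrowed:

- The rescaling to $x\mapsto x+1/x$ comes from the proof just described.
- On $[1,\infty)$, this map is a textbook example of one that shrinks all distances but has no fixed point. Our Eq. 3 is the usual way to check that it shrinks them.
- Summing the decrements of a squared distance is a standard device in the theory of nonexpansive maps (see Bauschke et al., 2015, for background).

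Our contribution is the observation that here the decrement controls the *ratio* of the two orbits, with no factor depending on their size or on time. This alone proves the theorem. We are not aware of an earlier proof along these lines.

## 3 The Gap Between Two Layers and Its Dynamics

### 3.1 Discrete Model and Effective Learning Rates

We use the model of Ali Mehmeti-Göpel and Wand (2024) unchanged. Each layer $\ell\le L$ has a constant base gradient $c_\ell>0$ and a squared weight norm $\sigma_\ell^2$ with $\sigma_\ell^2(t_0)>0$. One step with learning rate $\lambda>0$ acts by

$$
\sigma_\ell^2(t_{i+1})=\sigma_\ell^2(t_i)+\frac{\lambda^2c_\ell^2}{\sigma_\ell^2(t_i)},\qquad i\ge0. \tag{1}
$$

**Definition 3.1 (ELRs and Their Ratios).** The effective learning rate of layer $\ell$ is $E_\ell:=c_\ell/\sigma_\ell^2$. The ELR ratio of layers $j$ and $k$ is $R_{jk}:=E_j/E_k$.

Fix two layers $j,k$ and put $x_i:=1/(\lambda E_j(t_i))$ and $y_i:=1/(\lambda E_k(t_i))$. Dividing Eq. 1 by $\lambda c_\ell$ gives

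$$
x_{i+1}=x_i+\frac1{x_i},\qquad y_{i+1}=y_i+\frac1{y_i},\qquad R_i:=R_{jk}(t_i)=\frac{y_i}{x_i}. \tag{2}
$$

### 3.2 Analysis for Any Constant Learning Rate

**Theorem 3.2 (Convergence of ELR Ratios; Ali Mehmeti-Göpel & Wand, 2024).** *For every constant $\lambda>0$, all positive base gradients and initial norms, and all $j,k\le L$,*

$$
\lim_{i\to\infty}R_{jk}(t_i)=1.
$$

*Proof.* By Eq. 2, the gap $d_i:=y_i-x_i$ satisfies

$$
d_{i+1}=d_i\Big(1-\frac1{x_iy_i}\Big). \tag{3}
$$

Let $i\ge1$. Then $x_i,y_i>1$, because $z+1/z>1$ for every $z>0$. The bracket thus lies in $(0,1)$ and exceeds its own square, so

$$
d_{i+1}^2\;\le\;d_i^2-\frac{d_i^2}{x_iy_i}\;=\;d_i^2-\frac{(R_i-1)^2}{R_i}. \tag{4}
$$

Hence $d_i^2$ never rises, and it falls by at least $\varepsilon^2/(1+\varepsilon)$ whenever $|R_i-1|\ge\varepsilon>0$. Since $d_i^2\ge0$, this happens only finitely often. ∎

The constant in the last step comes from $R_i\le1+s$, where $s=|R_i-1|$, and the fact that $s^2/(1+s)$ increases with $s$. Nothing below is needed for the theorem.

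### 3.3 Flips, Spread and Speed of Convergence

A ratio *flips* if it passes from one side of 1 to the other in a single step. Ali Mehmeti-Göpel and Wand characterize flips in two propositions, each with a separate calculation. Both characterizations can be read off Eq. 3.

**Corollary 3.3 (When Ratios Flip).** *Let $R_i\ne1$ and $\kappa:=(E_jE_k)^{-1/2}(t_i)$. In the next step, the ratio stays on its side of 1 if $\lambda<\kappa$, becomes 1 permanently if $\lambda=\kappa$, and flips if $\lambda>\kappa$. At a constant learning rate, only the first step can flip it.*

*Proof.* The numbers $R_i-1$ and $d_i$ have the same sign, and a zero gap stays zero. The bracket in Eq. 3 equals $1-\lambda^2/\kappa^2$ and is positive for $i\ge1$. ∎

The same authors measure the imbalance of a whole network by the spread $S_{rel}:=\operatorname{std}_\ell(\ln E_\ell)$. Eq. 4 bounds its square, summed over all of training after the first step.

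**Corollary 3.4 (Accumulated Spread).** *At a constant learning rate,*

$$
\sum_{i\ge1}S_{rel}(t_i)^2\;\le\;\operatorname{Var}_\ell\Big(\frac1{\lambda E_\ell(t_1)}\Big).
$$

*Proof.* For $R>0$ we have $(R-1)^2/R=4\sinh^2(\tfrac12\ln R)\ge(\ln R)^2$. Summing Eq. 4 therefore gives

$$
\sum_{i\ge1}\big(\ln E_j(t_i)-\ln E_k(t_i)\big)^2\le\Big(\frac1{\lambda E_j(t_1)}-\frac1{\lambda E_k(t_1)}\Big)^2.
$$

Now sum over $j,k$ and apply $\operatorname{Var}_\ell(z_\ell)=\frac1{2L^2}\sum_{j,k}(z_j-z_k)^2$ to both sides. ∎

Finally, the analogue of Eq. 3 for $y_i^2-x_i^2$ gives the exact order of convergence.

**Proposition 3.5 (Ratios Converge at Rate $1/i$).** *Let $G:=|y_1^2-x_1^2|$ and $M:=\max(x_1^2,y_1^2)$. For all $i\ge1$,*

$$
\frac{3G}{8(M+3i)}\;\le\;|R_i-1|\;\le\;\frac{G}{4(i+1)}.
$$

We prove this in Appendix A. An $O(1/i)$ bound without an explicit constant also follows from the expansion in Finch (2024, Section 4).

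## 4 Comparison with Earlier Proofs

All three proofs below start from Eq. 2, so we compare what comes after it.

**Published proof:** Squaring gives $x_{i+1}^2=x_i^2+2+x_i^{-2}$, and hence $x_i^2\ge2i$. Inserting this bound into the unrolled recurrence leaves a harmonic sum, which the integral test bounds by a logarithm. Squeezing gives $x_i/\sqrt{2i}\to1$. The same holds for $y_i$, and one divides the two limits.

**Folklore proof:** One again squares and deduces $x_i^2\ge2i$. It follows that $x_{i+1}^2-x_i^2\to2$. Cesàro's theorem, which states that the running means of a convergent sequence share its limit, gives $x_i^2/i\to2$. The same holds for $y_i$, and one divides and takes a square root.

**Our proof:** One subtracts the two recurrences and uses $b^2\le b$ for $0\le b\le1$.

| Ingredient | Published | Folklore | Section 3.2 |
|---|---|---|---|
| Algebraic identity | squared recurrence | squared recurrence | subtracted recurrences |
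| Lower bound on $x_i$ | $\sqrt{2i}$ | $\sqrt{2i}$ | $1$ |
| Control of $\sum_m x_m^{-2}$ | integral test | Cesàro's theorem | not needed |
| Growth law $x_i\sim\sqrt{2i}$ | needed | needed | not needed |
| Final step | quotient of limits | quotient of limits | a square is nonnegative |

The folklore proof is also brief on the page, but it delegates its error estimate to Cesàro's theorem. Our proof has no error term to estimate, and it verifies the definition of convergence directly. It does not even use that the weight norms diverge. For example, adding the same arbitrary $b_i\ge0$ to both recurrences in Eq. 2 can destroy the law $x_i\sim\sqrt{2i}$, yet it leaves every line of our proof valid.

## 5 Discussion and Future Work

In the discrete model, ELRs equalize because every step spent out of balance uses up part of a finite quantity, the squared gap $d_1^2$. This also explains the special role of the first step. It is the only one that can enlarge the gap, and the gap it leaves bounds all later imbalance.

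Like the original theorem, our results concern the model in Eq. 1, which assumes constant base gradients and has neither momentum nor weight decay. We make no new empirical claims. Since Eq. 4 concerns a single step, it may be a convenient starting point for an analysis of slowly varying base gradients.

## References

Ali Mehmeti-Göpel, C. H. X. and Wand, M. On the weight dynamics of deep normalized networks. *ICML*, 2024. arXiv:2306.00700.

Arora, S., Li, Z., and Lyu, K. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019. arXiv:1812.03981.

Bauschke, H. H., Dao, M. N., and Moursi, W. M. On Fejér monotone sequences and nonexpansive mappings. arXiv:1507.05585, 2015.

Etingof, P. Iterating sine, equivalence classes of variable changes, and groups with few conjugacy classes. arXiv:2506.16364, 2025.

Finch, S. Generalized logistic maps and convergence. arXiv:2409.15175, 2024.

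Ioffe, S. and Szegedy, C. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

Salimans, T. and Kingma, D. P. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.

You, Y., Gitman, I., and Ginsburg, B. Large batch training of convolutional networks. arXiv:1708.03888, 2017.

## A Additional Proofs

*Proof of Proposition 3.5.* Both $x_i^2$ and $y_i^2$ evolve by $z\mapsto z+2+1/z$. They are therefore at least 4 at $i=1$, and each later step adds between 2 and 3. For $i\ge1$, this gives

$$
2(i+1)\le x_i^2,\;y_i^2\le M+3i. \tag{5}
$$

The difference $g_i:=y_i^2-x_i^2$ satisfies $g_{i+1}=g_i(1-p_i)$ with $p_i:=1/(x_i^2y_i^2)$. By Eq. 5,

$$
\sum_{i\ge1}p_i\le\sum_{i\ge1}\frac1{4i(i+1)}=\frac14.
$$

For numbers $p_m\in[0,1]$, we have $1-\sum_mp_m\le\prod_m(1-p_m)\le1$. Hence $\tfrac34G\le|g_i|\le G$ for all $i\ge1$. Finally,

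$$
|R_i-1|=\frac{|g_i|}{x_i^2+x_iy_i},
$$

and by Eq. 5 the denominator lies between $4(i+1)$ and $2(M+3i)$. ∎
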